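\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reset}{\mathsf{Reset}}
\newcommand{\Attack}{\mathsf{Attack}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{\texttt{FlipDyn} with Stealth: Continuous-Time Takeover Games
and Risk-Sensitive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a zero-sum takeover game on a noisy dynamical system in which the
defender never sees who is in control. An adversary pays to seize input
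channels in secret and hides its inputs in their noise. The defender controls
the plant and pays to reset channels. Time is continuous, takeover and reset
costs are constant, resets are public, the defender observes the noisy signal
on every channel, and attack energy is priced relative to the noise level.
Our contributions are:
(i) Two scalar equations convert the costs of a channel into a single price
for Kullback--Leibler divergence. For any plant with bounded cost, the upper
value of the takeover game equals that of a divergence-penalized game without
takeovers, up to a constant independent of the plant and the horizon.
(ii) For linear systems with long-run average quadratic cost, in any dimension
and with any number of channels, we give an exact Nash equilibrium whenever one
Riccati equation has a positive semidefinite solution. Linear feedback with one
CUSUM test per channel is optimal among nonlinear, history-dependent defenses.
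(iii) If there is no such solution, and the plant is controllable or the noise
is nondegenerate, the adversary forces infinite cost. This gives an exact
$H_\infty$ criterion for when a plant can be defended against stealthy
takeovers.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{n} intruder who gains access to an actuator of a
cyber-physical system does not announce it. The operator sees a plant that
fluctuates, as it always does, and must decide from these fluctuations both how
to steer and when to pay for restoring the actuator. The intruder must decide
when to break in and how hard to push. These four decisions are coupled, since
control shapes the evidence and the response to evidence shapes the attack.

The \texttt{FlipIt} game~\cite{flipit} models repeated \emph{stealthy}
takeovers of a static resource. It has been extended to several
resources~\cite{flipthem}, including models in which the attacker's moves are
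hidden and the defender's are public~\cite{zhang}. Banik and Bopardikar replaced
the static resource by a dynamical system in \texttt{FlipDyn}~\cite{flipdyn},
and in~\cite{flipdyncon} they asked for takeover strategies and control policies
jointly. Working with linear feedback over a finite horizon, they gave closed
forms for scalar systems and approximations for general $n$-dimensional systems.
They named noise and partial observation as open directions. Later work treats
graphs~\cite{graphs} and cooperative takeovers~\cite{flipteam}. Throughout this
line of work, strategies are conditioned on who holds the resource. The dynamics
were thus gained by giving up the stealth that defines \texttt{FlipIt}.

In control theory, stealth is commonly measured by Kullback--Leibler (KL)
divergence or a related likelihood criterion~\cite{bai,patil,zhouhu}. Patil et
al.~\cite{patil} charge the attacker a multiple of the KL divergence and show
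that the resulting game is a risk-sensitive control problem, extending a
classical equivalence~\cite{jacobson,basar}. There the divergence is a surrogate
for detection, and its weight is a free parameter. Tanaka et al.~\cite{tanaka}
solve a game between an attacker and a fixed-horizon hypothesis test. Nguyen and
Zhu~\cite{nguyen} show that a detector and a controller with separate objectives
can undermine each other, and call for their co-design.

The closest equilibrium result known to us is due to Ekstr\"om, Lindensj\"o and
Olofsson~\cite{salami}. A fraudster, present from the outset with a given
probability, controls the drift of a scalar Brownian motion, and the victim may
pay once to remove the fraudster. The authors point to a dynamic presence of
several fraudsters, and to continuous actions for the victim, as features that
their model lacks.

Our construction borrows two ideas. The first is that an informed player scales
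its action with the opponent's belief, as in insider trading and dynamic
deception~\cite{back,anderson,salami}. The second is that Page's CUSUM
test~\cite{page} is a Bayes rule against a change that occurs when the test
statistic is at zero~\cite{ritov,beibel}. Relatedly, CUSUM is optimal for It\^o
processes when delay is measured by KL divergence~\cite{moustakides}. In these
detection results the post-change drift is given, and there is no plant to
control.

We combine stealth, noise, repeated takeovers and control in one continuous-time
game with constant takeover costs and public resets. The attack enters with the
noise, and the defender observes their sum. Our results are the following.

\begin{enumerate}
\item \textbf{An exact price for stealth.} Let a channel have takeover cost $a$,
reset cost $d<a$ and attack energy price $\nu$. Define $b$ and then $\kappa$ by
\[
 b-\nu\log(1+b/\nu)=a,\qquad b-\kappa\log(1+b/\kappa)=d .
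\]
We give explicit strategies by which each player enforces the price $\kappa$ per
unit of KL divergence (Theorem~\ref{th:price}).

\item \textbf{A reduction for general systems.} For any plant with bounded cost,
the upper value of the takeover game is within $\sum_i\min(a_i,d_i)$ of that of
the KL-penalized game, where $i$ ranges over the channels. This holds at every
horizon (Theorem~\ref{th:general}). The penalty postulated in~\cite{patil} is
therefore a consequence of the takeover game, and its weight is determined.

\item \textbf{An exact equilibrium in $n$ dimensions.} For linear-quadratic (LQ)
problems with long-run average cost, a positive semidefinite solution of one
Riccati equation yields the value and an exact Nash equilibrium (NE)
(Theorem~\ref{th:lq}). Linear feedback is not assumed. It is proved optimal
jointly with the detector.

\item \textbf{A sharp limit on defense.} For a controllable plant or
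nondegenerate noise, the Riccati condition is also necessary for finite cost
(Theorem~\ref{th:threshold}). There are plants that can be defended although
every reset schedule fixed in advance fails (Corollary~\ref{cor:blind} and
Section~\ref{sec:example}).
\end{enumerate}

Section~\ref{sec:problem} defines the game. Section~\ref{sec:general} treats
general systems, Section~\ref{sec:lq} treats LQ problems, and
Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
The plant is a causal system driven by the defender's control $u$ and by a
vector signal $Y=(Y^0,Y^1,\dots,Y^r)$. A typical example is
$\dd x=F(x,u)\,\dd t+\sum_{i=0}^r H_i(x)\,\dd Y^i$. Channel $0$, which may be
absent, carries noise that cannot be attacked. Channels $1,\dots,r$ are
contested:
\begin{equation}\label{eq:signal}
 \dd Y^0_t=\dd W^0_t,\qquad
 \dd Y^i_t=\alpha^i_tw^i_t\,\dd t+\dd W^i_t,\quad i=1,\dots,r .
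\end{equation}
Here $W$ is a standard Brownian motion and $w^i$ is the attack input. The
\texttt{FlipDyn} state $\alpha^i_t\in\{0,1\}$ equals $1$ when the adversary
holds channel $i$. The defender initially holds every channel. A \emph{takeover}
sets $\alpha^i$ to $1$, and a \emph{reset} sets it to $0$. Sums over $i$ run
from $1$ to $r$ unless indicated otherwise.

The defender observes $Y$. It never observes $\alpha$ or $w$, even after a
reset. In the example above, observing $Y$ amounts to observing the state when
$[H_0\ \cdots\ H_r]$ has full column rank. The adversary observes $Y$, $u$ and
the resets.

Let $D^i_T$ and $A^i_T$ count the resets and takeovers of channel $i$ in
$[0,T]$, and let $\Phi^u_T$ be the plant cost, a function of $u$ and $Y$ on
$[0,T]$. Given constants $a_i,d_i,\nu_i>0$, the defender minimizes and the
adversary maximizes
\begin{equation}\label{eq:cost}
 J_T=\EE\Big[\Phi^u_T+\sum_iC^i_T\Big],\qquad
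 C^i_T:=d_iD^i_T-a_iA^i_T-\frac{\nu_i}{2}\int_0^T\alpha^i_t|w^i_t|^2\dd t .
\end{equation}
The long-run average cost is $\bar J:=\limsup_{T\to\infty}J_T/T$.

We define strategies in the usual weak formulation. Under a reference measure
$\PP_0$, let $Y$ be a Brownian motion with augmented filtration $(\cF_t)$. The
adversary has private seeds $\xi^i_j$, $j\ge0$, which are i.i.d.\ uniform on
$(0,1)$ and independent of $Y$. Let $\cG_t$ be generated by $\cF_t$ and the
seeds.

\begin{definition}[Strategies]\label{def:strategies}
A defender strategy $\mathsf D$ consists of a control $u$ from a prescribed
class $\mathcal U$ of $\cF$-progressive processes and, for each channel, reset
times $\tau^i_1<\tau^i_2<\cdots$. These are positive $\cF$-stopping times,
possibly infinite from some index on, such that each $D^i_T$ has all moments
under $\PP_0$. With $\tau^i_0:=0$, the interval $[\tau^i_j,\tau^i_{j+1})$ is
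\emph{cycle} $j$ of channel $i$.

An adversary strategy $\mathsf A$ responds causally to $Y$, $u$ and the resets
with a $\cG$-progressive input $w$ and with $\cG$-stopping times
$\sigma^i_j\in[\tau^i_j,\tau^i_{j+1})\cup\{\infty\}$, the takeover times. Then
$\alpha^i=1$ exactly on the intervals $[\sigma^i_j,\tau^i_{j+1})$. We require
that
\[
 Z_t:=\exp\sum_i\Big(\int_0^t\alpha^iw^i\cdot\dd Y^i
      -\frac12\int_0^t\alpha^i|w^i|^2\dd t'\Big)
\]
is a $\PP_0$-martingale, and that each $Z_T$ lies in
$L^{1+\varepsilon}(\PP_0)$ for some $\varepsilon>0$.
\end{definition}

The expectation in~\eqref{eq:cost} is taken under $\dd\PP=Z_T\,\dd\PP_0$, for
which~\eqref{eq:signal} holds by Girsanov's theorem. The guarantees of our
adversary strategies hold uniformly over defender strategies at deterministic
times, so they also hold against a defender who randomizes.

\begin{definition}[Nash equilibrium]
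A pair $(\mathsf D^*,\mathsf A^*)$ is a $\delta$-NE for a cost $J$ if
\[
 J(\mathsf D^*,\mathsf A)-\delta\le J(\mathsf D^*,\mathsf A^*)
 \le J(\mathsf D,\mathsf A^*)+\delta\qquad\text{for all }\mathsf D,\mathsf A .
\]
It is an NE if this holds with $\delta=0$.
\end{definition}

\begin{remark}\label{rem:model}
The game of~\cite{flipdyncon} is in discrete time, with an observed
\texttt{FlipDyn} state, state-dependent takeover costs and simultaneous moves
that cancel. Ours is its stealthy counterpart and does not contain it as a
special case. If a channel enters through an actuator, its holder can cancel the
command and impose any input. It pays for the deviation from the command, while
the defender always pays for the command. For a scalar channel, every positive
quadratic price for $w^i$ has the form in~\eqref{eq:cost}. For a vector channel,
\eqref{eq:cost} requires the price to be isotropic in coordinates where the
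noise is standard.
\end{remark}

\section{Stealthy \texttt{FlipDyn} for General Systems}\label{sec:general}

\subsection{The price of stealth}
For $c>0$ and $s\ge0$, let
\[
 \psi_c(s):=s-c\log(1+s/c)=\int_0^s\frac{z}{c+z}\,\dd z .
\]
This function increases strictly from $0$ to $\infty$ in $s$. For $s>0$, it
decreases strictly to $0$ as $c\to\infty$. If $d_i<a_i$, there are therefore
unique $b_i>0$ and $\kappa_i>\nu_i$ with
\begin{equation}\label{eq:kappa}
 \psi_{\nu_i}(b_i)=a_i,\qquad \psi_{\kappa_i}(b_i)=d_i .
\end{equation}
If $d_i\ge a_i$, set $b_i:=\infty$ and $\kappa_i:=\nu_i$. From now on,
$\delta:=\sum_i\min(a_i,d_i)$.

\subsection{Takeover and reset strategies}
An $\cF$-progressive process $v$ has \emph{linear growth} if, for each $T$,
there is a constant $c$ with $|v_t|\le c(1+\sup_{t'\le t}|Y_{t'}|)$ on $[0,T]$.
We call $v=(v^1,\dots,v^r)$ \emph{regular} if it has linear growth, or if
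$\sum_i\int v^i\cdot\dd Y^i$ is a BMO martingale under $\PP_0$. For regular $v$,
define the log-likelihood ratios
\[
 \ell^i_t:=\int_0^tv^i\cdot\dd Y^i-\frac12\int_0^t|v^i|^2\dd t' .
\]
Let $\PP^v$ be the measure on $\cF_T$ with density $\exp\sum_i\ell^i_T$. Under
it, $Y^i$ has drift $v^i$. On cycle $j$ of channel $i$, put
\begin{equation}\label{eq:cusum}
 R^i_t:=\ell^i_t-\min_{\tau^i_j\le t'\le t}\ell^i_{t'},\qquad
 s^i_t:=\kappa_i\big(e^{R^i_t}-1\big),\qquad
 p^i_t:=\frac{\nu_i+s^i_t}{\kappa_i+s^i_t}.
\end{equation}
The process $R^i$ is the CUSUM statistic for testing drift $v^i$ against drift
zero. Both players can compute it.

\begin{definition}\label{def:rules}
The rule $\Reset[v]$ resets channel $i$ whenever $s^i$ reaches $b_i$.

The strategy $\Attack[v]$ takes over channel $i$ at the first time $t$ in cycle
$j$, if any, at which
\[
 \Big(1-\frac{\nu_i}{\kappa_i}\Big)
 \min_{\tau^i_j\le t'\le t}\exp\big(\ell^i_{t'}-\ell^i_{\tau^i_j}\big)\le\xi^i_j .
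\]
It then applies $w^i_t=v^i_t/p^i_t$ until the next reset.
\end{definition}

Thus the adversary enters at the start of a cycle with probability
$\nu_i/\kappa_i$, and later only at moments when the CUSUM statistic is zero.
Once inside, it amplifies $v^i$ most when it is least suspected. The next result
makes no reference to the plant.

\begin{theorem}\label{th:price}
Let $v$ be regular. Then $\Reset[v]$ and $\Attack[v]$ satisfy
Definition~\ref{def:strategies}, and the following hold for every $T$ and every
channel $i$.

(\underline{Defender}) Under $\Reset[v]$, against every adversary strategy,
\begin{equation}\label{eq:upper}
 \EE\big[C^i_T+\kappa_i\ell^i_T\big]\le0 .
\end{equation}

(\underline{Adversary}) Under $\Attack[v]$, against every choice of reset times,
$\PP=\PP^v$ on $\cF_T$, $\PP(\alpha^i_T=1\mid\cF_T)=p^i_T$, and
\begin{equation}\label{eq:lower}
 \EE\big[C^i_T+\kappa_i\ell^i_T\big]\ge-\min(a_i,d_i).
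\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:price}. By the second part, the adversary can
make the plant behave exactly as if the drift $v$ were always present, however
often it is evicted. Since $\EE^v\ell^i_T=\frac12\EE^v\int_0^T|v^i|^2\dd t$ is
the contribution of channel $i$ to the KL divergence of $\PP^v$ from $\PP_0$,
doing so costs at most $\kappa_i$ per unit of divergence, plus a constant. By
the first part, the defender can enforce the same price.

\subsection{Saddle-point value}
In the \emph{reduced game} there are no takeovers and no hidden state. The
adversary holds every channel permanently and pays the prices $\kappa_i$:
\[
 J^{\rm red}_T(u,v):=\EE^v\Big[\Phi^u_T-\sum_i\frac{\kappa_i}{2}
 \int_0^T|v^i_t|^2\dd t\Big],\qquad
 \rho(u):=\sup_{v\text{ regular}}J^{\rm red}_T(u,v).
\]

\begin{theorem}\label{th:general}
Fix $T$, and suppose that $\Phi^u_T$ is bounded and $\cF_T$-measurable for each
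$u\in\mathcal U$.
\begin{enumerate}
\item[(i)] The supremum $\rho(u)$ is attained at a regular $v^u$ such that
$(u,\Reset[v^u])$ guarantees $J_T\le\rho(u)$. Against the control $u$ and any
reset times, $\Attack[v^u]$ guarantees $J_T\ge\rho(u)-\delta$. Hence
\[
 \inf_u\rho(u)-\delta\le\inf_{\mathsf D}\sup_{\mathsf A}J_T\le\inf_u\rho(u).
\]
\item[(ii)] Suppose that $u^*$ and a causal map $u\mapsto v^*[u]$ with regular
values form a saddle point of the reduced game. Then $(u^*,\Reset[v^{u^*}])$ and
$\Attack[v^*[\cdot]]$ form a $\delta$-NE for $J_T$.
\item[(iii)] If channel $0$ is absent and every $\kappa_i$ equals $\kappa$, then
$\rho(u)=\kappa\log\EE_0\exp(\Phi^u_T/\kappa)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}. No smoothness or Markov property is
needed, so the plant may be nonlinear or have delays. In case (iii), designing a
controller against stealthy takeovers is, up to $\delta$, risk-sensitive control
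of the \emph{unattacked} plant with risk parameter $1/\kappa$. The error
$\delta$ does not grow with $T$, which leads to exact results for the long-run
average cost.

\section{Stealthy \texttt{FlipDyn} for LQ Problems}\label{sec:lq}
Let $x_0\in\mathbb R^n$ be given, let $G\succ0$ and $M\succ0$, and consider
\begin{equation}\label{eq:lq}
 \dd x=(Ex+Bu)\,\dd t+\sum_{i=0}^rH_i\,\dd Y^i,\qquad
 \Phi^u_T=\frac12\int_0^T\big(x^\tp Gx+u^\tp Mu\big)\dd t .
\end{equation}
The class $\mathcal U$ consists of all controls of linear growth. These may be
nonlinear and may depend on the whole history. Define
\[
 \Sigma:=\sum_{i=0}^rH_iH_i^\tp,\qquad
 Q:=\sum_{i=1}^r\frac{H_iH_i^\tp}{\kappa_i},\qquad
 \Ric(P):=E^\tp P+PE+G-P\big(BM^{-1}B^\tp-Q\big)P .
\]

\subsection{NE strategies and value}
Let $\Pi$ solve $\dot\Pi=\Ric(\Pi)$, $\Pi(0)=0$, on its maximal interval
$[0,T^*)$, and put $\Gamma(L):=\frac12\int_0^L\tr(\Pi(t)\Sigma)\,\dd t$. Choose
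block lengths $L_k=k$ if $T^*=\infty$, and $L_k=kT^*/(k+1)$ otherwise. With
$t_0:=0$ and $t_k:=L_1+\dots+L_k$, define the state feedback
\begin{equation}\label{eq:block}
 \hat v^i_t:=\kappa_i^{-1}H_i^\tp\Pi(t_k-t)x_t,\qquad t_{k-1}\le t<t_k .
\end{equation}

\begin{theorem}\label{th:lq}
Suppose that $\Ric(P)=0$ has a positive semidefinite solution. Then it has a
smallest one, denoted $P$. Let
\[
 u^*=-M^{-1}B^\tp Px,\qquad v^{*i}=\kappa_i^{-1}H_i^\tp Px,\qquad
 \mathsf D^*=(u^*,\Reset[v^*]).
\]
Then $(\mathsf D^*,\Attack[\hat v])$ is an NE for the long-run average cost
$\bar J$, and the value of the game is
\[
 \lambda=\tfrac12\tr(P\Sigma).
\]
Moreover, $\mathsf D^*$ guarantees $J_T\le\lambda T+\frac12x_0^\tp Px_0$ for
every $T$. The stationary strategy $\Attack[v^*]$ gives $\bar J\ge\lambda$
against every defender for which $\liminf_T\EE|x_T|^2/T=0$.
\end{theorem}

The proof is in Appendix~\ref{app:lq}. The blocks in~\eqref{eq:block} are needed
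only against defenders who let the state grow, a familiar issue in
infinite-horizon LQ games~\cite{mageirou}.

Theorem~\ref{th:lq} is a separation principle. The feedback gain does not depend
on how strongly an intrusion is currently suspected, and the alarm thresholds
$b_i$ do not depend on the plant.

\textbf{Computational costs:} Although the game has $2^r$ hidden modes, the
optimal defense requires only the $2r$ monotone scalar
equations~\eqref{eq:kappa} and one $n\times n$ Riccati equation. Online, it
stores one scalar per channel.

\subsection{When the plant can be defended}
\begin{assumption}\label{ass:nondeg}
Either $(E,B)$ is controllable or $\Sigma\succ0$.
\end{assumption}

\begin{theorem}\label{th:threshold}
Under Assumption~\ref{ass:nondeg}, the defender can guarantee finite $\bar J$ if
and only if $\Ric(P)=0$ has a positive semidefinite solution. If it has none,
$\Attack[\hat v]$ forces $\bar J=\infty$ against every defender strategy.
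\end{theorem}

The equation $\Ric(P)=0$ is the state-feedback $H_\infty$ Riccati
equation~\cite{basar}. For one channel, its attenuation level is
$\sqrt{\kappa_1}$. The security costs therefore affect defensibility only
through the attenuation level that the controller must achieve. The next result
shows that resets which ignore the plant, such as the periodic moves of
\texttt{FlipIt}, do not relax this level at all.

\begin{cor}\label{cor:blind}
Under Assumption~\ref{ass:nondeg}, suppose that the Riccati equation with each
$\kappa_i$ replaced by $\nu_i$ has no positive semidefinite solution. Then every
defender strategy with deterministic reset times has
$\sup_{\mathsf A}\bar J=\infty$, however large the takeover costs $a_i$ are.
\end{cor}

Both results are proved in Appendix~\ref{app:lq}.

\begin{remark}
From $s^2/(2(c+s))\le\psi_c(s)\le s^2/(2c)$ we get
$b_i^2/(2d_i)-b_i\le\kappa_i\le b_i^2/(2d_i)$ when $d_i<a_i$. As $a_i\to\infty$
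with $d_i$ and $\nu_i$ fixed, $b_i\sim a_i$, and so $\kappa_i\sim a_i^2/(2d_i)$.
In this regime, doubling the cost of an intrusion is worth as much as making
resets four times cheaper.
\end{remark}

\subsection{A numerical example}\label{sec:example}
Consider a double integrator with one noisy, contested actuator and no other
noise:
\[
 E=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
 B=H_1=\begin{bmatrix}0\\1\end{bmatrix},\quad
 G=I_2,\quad M=1,\quad \nu=\tfrac12,\quad d=1 .
\]
With $c:=1-1/\kappa$, the diagonal entries of the Riccati equation read
$cP_{12}^2=1$ and $cP_{22}^2=1+2P_{12}$. A positive semidefinite solution exists
exactly when $\kappa>1$, and then $\lambda=\frac12\sqrt{(1+2c^{-1/2})/c}$.
By~\eqref{eq:kappa}, the plant can be defended exactly when the takeover cost
exceeds $a^*\approx1.313$. Some rounded values follow.

\begin{center}
\begin{tabular}{c|ccc}
takeover cost $a$ & threshold $b$ & price $\kappa$ & value $\lambda$\\ \hline
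$1.5$ & $2.37$ & $1.36$ & $2.14$\\
$2$   & $2.97$ & $2.55$ & $1.21$\\
$4$   & $5.22$ & $10.3$ & $0.93$
\end{tabular}
\end{center}

Without an adversary, the optimal cost is $\sqrt3/2\approx0.87$. At $a=4$, the
equilibrium defense therefore loses about $7\%$. Since $\nu<1$,
Corollary~\ref{cor:blind} shows that every deterministic reset schedule has
infinite worst-case cost, for every $a$ and every controller.

\section{Conclusion and Future Directions}\label{sec:conclusion}
In continuous time, with constant costs, public resets and observed channel
signals, stealthy takeovers act on a control system as a KL penalty with an
explicit weight. For LQ problems this gives an exact long-run equilibrium in
every dimension and, under Assumption~\ref{ass:nondeg}, an exact criterion for
defensibility.

The proof uses continuous paths, so that the CUSUM statistic does not overshoot
its threshold, and it uses the fact that both players can compute this
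statistic. Sampled observations, secret resets, attacks on sensors and
state-dependent takeover costs are not covered and remain open.

\appendices

\section{Proof of Theorem~\ref{th:price}}\label{app:price}
We first collect the integrability facts used in all the proofs.

\begin{lemma}\label{lem:int}
Fix $T$.
\begin{enumerate}
\item[(a)] Under any pair of strategies, a $\cG_T$-measurable variable with all
moments under $\PP_0$ is $\PP$-integrable. So is
$\int_0^T\alpha^i|w^i|^2\dd t$.
\item[(b)] If $v$ is regular, then $\int_0^T|v|^2\dd t$ and
$\sup_{t\le T}|\ell^i_t|$ have all moments under $\PP_0$.
\item[(c)] If $v$ is regular and $h$ is $\cG$-progressive with $|h|\le c|v|$ for
a constant $c$, then the stochastic exponential of $\int h\cdot\dd Y$ is a
$\PP_0$-martingale on $[0,T]$, bounded in $L^{1+\varepsilon}$ for some
$\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in (a) is H\"older's inequality. For the second, stop at a time
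$\vartheta\le T$ up to which the attack energy is bounded. Girsanov's theorem
and Jensen's inequality give
\[
 \tfrac12\EE\sum_i\int_0^\vartheta\alpha^i|w^i|^2\dd t
 =\EE_0[Z_\vartheta\log Z_\vartheta]\le\EE_0[Z_T\log Z_T]<\infty,
\]
and monotone convergence applies.

In the BMO case we use three standard facts~\cite[Chs.~2--3]{kazamaki}. The
quadratic variation of a continuous BMO martingale has all moments. Its
stochastic exponential is a uniformly integrable martingale. This exponential is
bounded in some $L^{1+\varepsilon}$. The BMO property survives the addition of
the independent seeds to the filtration, and it passes from $v$ to $h$. Together
with the Burkholder--Davis--Gundy (BDG) inequality, this gives (b) and (c).

In the linear growth case, (b) follows from Gaussian moment bounds and BDG. For
(c), stop $h$ when $\int|h|^2\dd t$ reaches $k$. Let $Z^{(k)}$ be the resulting
density, and let $W$ be the Brownian motion under the corresponding measure.
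Gronwall's inequality gives $\int_0^T|h|^2\dd t\le c'(1+\sup_{t\le T}|W_t|^2)$
for the stopped $h$, with $c'$ independent of $k$. By Cauchy--Schwarz,
\[
 \EE_0\big[(Z^{(k)}_T)^{1+\varepsilon}\big]
 =\EE^{(k)}\big[(Z^{(k)}_T)^{\varepsilon}\big]
 \le\Big(\EE^{(k)}\exp\Big((\varepsilon+2\varepsilon^2)
 \int_0^T|h|^2\dd t\Big)\Big)^{1/2}.
\]
For small $\varepsilon$, this is bounded in $k$. Uniform integrability and
Fatou's lemma give (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}]
We work with one channel and drop its index where possible.

\smallskip
i) \underline{Admissibility.} Since $p\ge\nu/\kappa$, the input $w^*:=v/p$
satisfies $|w^*|\le(\kappa/\nu)|v|$. So $\Attack[v]$ is admissible by
Lemma~\ref{lem:int}(c).

If $b=\infty$, then $\Reset[v]$ never resets. Otherwise the continuous process
$\ell$ rises by $\beta:=\log(1+b/\kappa)$ within each completed cycle, so resets
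cannot accumulate in finite time. Within a cycle, the running minimum of $\ell$
moves only when $R=0$, and hence $\dd(R^2)=2R\,\dd\ell+|v|^2\dd t$. Summing over
cycles gives
\[
 \beta^2D_T\le2\int_0^TR\,v\cdot\dd Y+\int_0^T|v|^2\dd t .
\]
As $0\le R\le\beta$, BDG and Lemma~\ref{lem:int}(b) show that $D_T$ has all
moments under $\PP_0$.

\smallskip
ii) \underline{An identity valid for all strategies.} On cycle $j$, put
\[
 \mu_t:=e^{\ell_t-\ell_{\tau_j}},\qquad
 m_t:=\min_{\tau_j\le t'\le t}\mu_{t'},\qquad \zeta:=(\kappa+s)v .
\]
We extend $\mu$, $m$ and $s$ to the right endpoint of the cycle by continuity.
We have $s=\kappa(\mu/m-1)$ and $\dd\mu=\mu v\cdot\dd Y$, and $\dd m$ is carried
by $\{s=0\}$. Therefore $\dd s=\zeta\cdot\dd Y-\kappa\,\dd m/m$. Since
$\psi_c'(s)=s/(c+s)$ vanishes at $0$ and $\psi_c''(s)=c/(c+s)^2$, It\^o's
formula gives, for every $c>0$,
\[
 \zeta\cdot\dd Y=\dd\psi_c(s)
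 +c\Big(\frac{\zeta}{c+s}\cdot\dd Y-\frac12\Big|\frac{\zeta}{c+s}\Big|^2\dd t\Big).
\]
Now $\zeta/(\kappa+s)=v$ and $\zeta/(\nu+s)=w^*$. Taking $c=\kappa$ and $c=\nu$,
we obtain
\begin{equation}\label{eq:two}
 \dd\psi_\kappa(s)+\kappa\,\dd\ell=\zeta\cdot\dd Y
 =\dd\psi_\nu(s)+\nu\big(w^*\cdot\dd Y-\tfrac12|w^*|^2\dd t\big).
\end{equation}
Use the first equality when $\alpha=0$ and both equalities when $\alpha=1$.
Substituting $\dd Y=\alpha w\,\dd t+\dd W$ yields
\begin{equation}\label{eq:diff}
 \kappa\,\dd\ell-\frac\nu2\alpha|w|^2\dd t
 =-\dd\psi_\kappa(s)+\alpha\,\dd\psi_\nu(s)-\frac\nu2\alpha|w-w^*|^2\dd t
 +\big((1-\alpha)\zeta+\alpha\nu w^*\big)\cdot\dd W .
\end{equation}

Let $\vartheta$ be the minimum of $T$ and the first time at which
$|\ell_t|+\int_0^t|v|^2\dd t'$ reaches $k$. Up to $\vartheta$, the process $s$
is bounded, so the last term of~\eqref{eq:diff} integrates to a variable of mean
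zero. For $0\le j\le D_\vartheta$, let $e_j:=\tau_{j+1}\wedge\vartheta$. Let
$S_j$ be the value at $e_j$ of the statistic $s$ of cycle $j$, and let
$I_j:=\mathbf 1\{\sigma_j\le\vartheta\}$. Define
\[
 \varphi(s,I):=\psi_\kappa(s)+I\,\big(a-\psi_\nu(s)\big).
\]
Each cycle starts at $s=0$, and $A_\vartheta=\sum_jI_j$.
Integrating~\eqref{eq:diff} cycle by cycle gives
\begin{equation}\label{eq:master}
 \EE\big[C_\vartheta+\kappa\ell_\vartheta\big]
 =\EE\Big[d\,D_\vartheta-\sum_{j=0}^{D_\vartheta}\varphi(S_j,I_j)\Big]
 -\EE\Big[\sum_{j:I_j=1}\psi_\nu(s_{\sigma_j})
 +\frac\nu2\int_0^\vartheta\alpha|w-w^*|^2\dd t\Big].
\end{equation}
All terms are integrable by Lemma~\ref{lem:int}. The same lemma, the bound
$A_T\le D_T+1$ and dominated convergence show that the left side tends to
$\EE[C_T+\kappa\ell_T]$ as $k\to\infty$. It remains to bound the right side.

\smallskip
iii) \underline{The defender's bound.} The last expectation
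in~\eqref{eq:master} is nonnegative. Suppose that $\Reset[v]$ is used and that
$d<a$. Every completed cycle ends at $S_j=b$, and~\eqref{eq:kappa} gives
$\varphi(b,0)=\varphi(b,1)=d$. In the last cycle, $S_j\le b$, so $\varphi\ge0$.
If instead $d\ge a$, there is one cycle and $\kappa=\nu$, so
$\varphi(s,I)=(1-I)\psi_\nu(s)+Ia\ge0$. In both cases~\eqref{eq:master} is at
most zero, which proves~\eqref{eq:upper}.

\smallskip
iv) \underline{The posterior under $\Attack[v]$.} Let the reset times be
arbitrary. In this step, $\vartheta\le T$ may be any $\cF$-stopping time, with
$e_j$, $S_j$ and $I_j$ defined as above. Write $\pi:=\nu/\kappa$ and
$p(s):=(\nu+s)/(\kappa+s)$. On cycle $j$, let $\Lambda$ be the stochastic
exponential of $\int_{\tau_j}^{\cdot}w^*\cdot\dd Y$. This continuous process
does not depend on the seeds. The density $Z_\vartheta$ is the product, over all
channels and all cycles begun by time $\vartheta$, of the factors
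\[
 z_j=\begin{cases}1,&I_j=0,\\ \Lambda_{e_j}/\Lambda_{\sigma_j},&I_j=1.\end{cases}
\]
Given $\cF_T$, each pair $(I_j,z_j)$ depends only on its own seed. These pairs
are therefore conditionally independent under $\PP_0$, across both cycles and
channels.

By Definition~\ref{def:rules}, the conditional law of $\sigma_j$ on
$[\tau_j,e_j]$ consists of an atom $\pi$ at $\tau_j$ and the continuous measure
$-(1-\pi)\,\dd m$. Since $1-p=(1-\pi)m/\mu$,
\begin{align}
 \EE_0[(1-I_j)z_j\mid\cF_T]&=(1-\pi)m_{e_j}=(1-p(S_j))\,\mu_{e_j},\label{eq:z0}\\
 \EE_0[I_jz_j\mid\cF_T]&=\Lambda_{e_j}
 \Big(\pi-(1-\pi)\int_{\tau_j}^{e_j}\frac{\dd m}{\Lambda}\Big).\label{eq:z1}
\end{align}
To evaluate~\eqref{eq:z1}, let $U:=p\mu=\mu-(1-\pi)m$. Then $U_{\tau_j}=\pi$,
and $\mu v=Uw^*$ gives
\[
 \dd U=Uw^*\cdot\dd Y-(1-\pi)\,\dd m .
\]
Since $\dd\Lambda=\Lambda w^*\cdot\dd Y$, It\^o's formula yields
$\dd(U/\Lambda)=-(1-\pi)\,\dd m/\Lambda$. So the right side of~\eqref{eq:z1}
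equals $U_{e_j}=p(S_j)\mu_{e_j}$. Adding~\eqref{eq:z0} gives
$\EE_0[z_j\mid\cF_T]=\mu_{e_j}$. Multiplying over cycles and channels, we obtain
\[
 \EE_0[Z_\vartheta\mid\cF_T]=\exp\sum_i\ell^i_\vartheta,\qquad
 \EE_0[I_jZ_\vartheta\mid\cF_T]=p(S_j)\exp\sum_i\ell^i_\vartheta
 \quad\text{on }\{\tau_j\le\vartheta\}.
\]
By Bayes' formula,
\begin{equation}\label{eq:posterior}
 \EE[I_j\mid\cF_\vartheta]=p(S_j)\quad\text{on }\{\tau_j\le\vartheta\}.
\end{equation}
Taking $\vartheta=T$ shows that $\PP=\PP^v$ on $\cF_T$ and that
$\PP(\alpha_T=1\mid\cF_T)=p_T$.

\smallskip
v) \underline{The adversary's bound.} Under $\Attack[v]$, we have $w=w^*$. A
takeover occurs either at the start of a cycle or when $\mu$ first reaches a new
minimum level, so $s_{\sigma_j}=0$. The last expectation in~\eqref{eq:master}
therefore vanishes. By~\eqref{eq:posterior}, we may replace $\varphi(S_j,I_j)$
in the first expectation by $f(S_j)$, where
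\[
 f(s):=\psi_\kappa(s)+p(s)\big(a-\psi_\nu(s)\big).
\]
Since $\psi_\kappa'=p\,\psi_\nu'$, we have $f'=p'\,(a-\psi_\nu)$. If $d<a$, then
$p'>0$, so $f$ is largest at $b$, where $f(b)=d$. If $d\ge a$, then $p\equiv1$
and $f\equiv a$. In both cases $f\le\min(a,d)$, and so
\[
 \EE\big[C_\vartheta+\kappa\ell_\vartheta\big]
 \ge\EE\big[d\,D_\vartheta-(D_\vartheta+1)\min(a,d)\big]\ge-\min(a,d).
\]
Letting $k\to\infty$ proves~\eqref{eq:lower}.
\end{proof}

\section{Proof of Theorem~\ref{th:general}}\label{app:general}
\begin{proof}
Kobylanski's existence theorem~\cite{kobylanski} states that a scalar backward
equation in a Brownian filtration, with a bounded terminal value and a
continuous driver $g(q)$ of at most quadratic growth, has an adapted solution
$(V,q)$ with $V$ bounded and $\EE_0\int_0^T|q|^2\dd t<\infty$. Fix $u$ and apply
it to
\[
 \dd V=-\sum_{i=1}^r\frac{|q^i|^2}{2\kappa_i}\,\dd t
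 +\sum_{i=0}^rq^i\cdot\dd Y^i,\qquad V_T=\Phi^u_T .
\]
Set $q=0$ after $T$. For $\gamma:=2/\min_i\kappa_i$, the bounded process
$e^{\gamma V}$ has drift at least $\frac14\gamma^2e^{\gamma V}|q|^2$. Taking
conditional expectations from any stopping time shows that $\int q\cdot\dd Y$ is
a BMO martingale. Hence the process $v^u$ with components $q^i/\kappa_i$ is
regular. In terms of its log-likelihood ratios,
\begin{equation}\label{eq:rep}
 \Phi^u_T=V_0+\int_0^Tq^0\cdot\dd Y^0+\sum_i\kappa_i\ell^i_T .
\end{equation}
The process $Y^0$ remains a Brownian motion under every $\PP$ and every $\PP^v$.
By Lemma~\ref{lem:int}, the stochastic integral in~\eqref{eq:rep} has mean zero
under these measures. For every regular $v$, it follows that
\[
 J^{\rm red}_T(u,v)=V_0-\sum_i\frac{\kappa_i}{2}\,
 \EE^v\int_0^T|v^i-q^i/\kappa_i|^2\dd t .
\]
Thus $\rho(u)=V_0$, and the supremum is attained at $v^u$. In the takeover game,
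\eqref{eq:rep} gives $J_T=\rho(u)+\sum_i\EE[C^i_T+\kappa_i\ell^i_T]$. Part (i)
now follows from~\eqref{eq:upper} and~\eqref{eq:lower}.

For (ii), let $\rho^*$ be the value of the reduced game. By (i), the stated
defender strategy guarantees $J_T\le\rho(u^*)=\rho^*$. For any $u$, any reset
times and any regular $v$, the second part of Theorem~\ref{th:price} shows that
$\Attack[v]$ gives $J_T\ge J^{\rm red}_T(u,v)-\delta$. With $v=v^*[u]$, this is
at least $\rho^*-\delta$. The two guarantees give a $\delta$-NE.

In case (iii), \eqref{eq:rep} reads
$\exp(\Phi^u_T/\kappa)=\exp(V_0/\kappa)\exp\sum_i\ell^i_T$, and the last factor
has mean one under $\PP_0$.
\end{proof}

\section{Proofs of Theorems~\ref{th:lq} and~\ref{th:threshold} and
Corollary~\ref{cor:blind}}\label{app:lq}
The first part of the following lemma is classical~\cite{basar}. We include its
short proof.

\begin{lemma}\label{lem:ric}
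If $\Ric(P)=0$ has a positive semidefinite solution, then $T^*=\infty$, and
$\Pi(t)$ increases to the smallest such solution $P$. In particular,
$\Gamma(L)/L\to\frac12\tr(P\Sigma)$. If there is no such solution and
Assumption~\ref{ass:nondeg} holds, then $\Gamma(L)/L\to\infty$ as
$L\uparrow T^*$.
\end{lemma}

\begin{proof}
Write $N:=BM^{-1}B^\tp-Q$. A solution of $\dot X=F(t)^\tp X+XF(t)$ is congruent
to $X(0)$ at all times. The matrix $X=\dot\Pi$ solves such an equation, with
$F=E-N\Pi$ and $X(0)=G$. Hence $\Pi$ is nondecreasing and positive semidefinite.
If $\Pi$ is bounded, then $T^*=\infty$ and $\Pi$ converges to a solution of
$\Ric(P)=0$.

If $P'\succeq0$ is any solution, then $X=P'-\Pi$ solves an equation of the same
form, with $F=E-N(P'+\Pi)/2$ and $X(0)=P'$. Thus $\Pi\preceq P'$, which proves
the first claim.

Suppose now that there is no solution, so that $\Pi$ is unbounded. Note that
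$Q\preceq\Sigma/\min_i\kappa_i$. Also,
$\Pi^{1/2}Q\Pi^{1/2}\preceq\tr(\Pi Q)I$ gives
\begin{equation}\label{eq:pqp}
 \Pi Q\Pi\preceq\tr(\Pi Q)\,\Pi .
\end{equation}

i) \underline{Case $T^*<\infty$.} By~\eqref{eq:pqp},
\[
 \frac{\dd}{\dd t}\tr\Pi\le\big(2\|E\|+\tr(\Pi Q)\big)\tr\Pi+\tr G .
\]
Since $\Pi$ is unbounded, Gronwall's inequality forces
$\int_0^{T^*}\tr(\Pi Q)\,\dd t=\infty$. Hence $\Gamma(L)\to\infty$.

ii) \underline{Case $T^*=\infty$.} It suffices to show that the nondecreasing
function $\tr(\Pi\Sigma)$ is unbounded. This is clear if $\Sigma\succ0$. Let
$(E,B)$ be controllable, and suppose that the function is bounded. Then
$c:=\sup_t\tr(\Pi Q)<\infty$. Choose $K$ such that $F:=E+BK+\frac c2I$ is
Hurwitz. By~\eqref{eq:pqp} and the inequality
$-\Pi BM^{-1}B^\tp\Pi\preceq K^\tp MK+\Pi BK+K^\tp B^\tp\Pi$,
\[
 \dot\Pi\preceq F^\tp\Pi+\Pi F+G+K^\tp MK .
\]
Variation of constants bounds $\Pi$ by
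$\int_0^\infty e^{F^\tp t}(G+K^\tp MK)e^{Ft}\dd t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:lq} and~\ref{th:threshold}]
By Gronwall's inequality, $x$ has linear growth for every $u\in\mathcal U$, and
also under the feedback $u^*$. Hence $u^*\in\mathcal U$, and the processes $v^*$
and $\hat v$ are regular whichever control is used.

Let a symmetric $P_t$ solve $-\dot P_t=\Ric(P_t)$ on an interval, and let
$\ell^i$ be the log-likelihood ratios of $v^i=\kappa_i^{-1}H_i^\tp P_tx$. Then
\[
 \sum_i\kappa_i\,\dd\ell^i
 =\sum_ix^\tp P_tH_i\,\dd Y^i-\tfrac12x^\tp P_tQP_tx\,\dd t .
\]
It\^o's formula and completion of the square give
\begin{equation}\label{eq:square}
\begin{aligned}
 \dd\Phi^u_t+\dd\big(\tfrac12x^\tp P_tx\big)
 ={}&\tfrac12\tr(P_t\Sigma)\,\dd t
 +\tfrac12\big|M^{1/2}(u+M^{-1}B^\tp P_tx)\big|^2\dd t\\
 &+x^\tp P_tH_0\,\dd Y^0+\sum_i\kappa_i\,\dd\ell^i .
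\end{aligned}
\end{equation}
By Lemma~\ref{lem:int}(a), the $\dd Y^0$ term has mean zero under every pair of
strategies.

\smallskip
i) \underline{The defender's guarantee.} Suppose that $P$ exists, and take
$P_t\equiv P$. Under $\mathsf D^*$, the square in~\eqref{eq:square} vanishes.
By~\eqref{eq:upper}, against every adversary,
\[
 J_T=\lambda T+\tfrac12x_0^\tp Px_0-\tfrac12\EE[x_T^\tp Px_T]
 +\sum_i\EE[C^i_T+\kappa_i\ell^i_T]\le\lambda T+\tfrac12x_0^\tp Px_0 .
\]
Hence $\bar J(\mathsf D^*,\mathsf A)\le\lambda$ for every $\mathsf A$.

\smallskip
ii) \underline{The adversary's guarantee.} Whether or not $P$ exists, let the
adversary use $\Attack[\hat v]$ against an arbitrary defender.
Apply~\eqref{eq:square} on block $j$ with $P_t=\Pi(t_j-t)$. This matrix is
positive semidefinite at the start of the block and zero at its end. Summing
over blocks and using~\eqref{eq:lower},
\begin{equation}\label{eq:blocks}
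 J_{t_k}\ge\sum_{j=1}^k\Gamma(L_j)+\sum_i\EE[C^i_{t_k}+\kappa_i\ell^i_{t_k}]
 \ge\sum_{j=1}^k\Gamma(L_j)-\delta .
\end{equation}
Divide by $t_k=\sum_{j\le k}L_j$, which tends to infinity. By
Lemma~\ref{lem:ric}, the right side then tends to $\lambda$ if $P$ exists. It
tends to $\infty$ if $P$ does not exist and Assumption~\ref{ass:nondeg} holds.
With step i), this proves the NE claim of Theorem~\ref{th:lq} and all of
Theorem~\ref{th:threshold}.

\smallskip
iii) \underline{The stationary attack.} Under $\Attack[v^*]$, \eqref{eq:square}
with $P_t\equiv P$ and~\eqref{eq:lower} give
$J_T\ge\lambda T-\frac12\EE[x_T^\tp Px_T]-\delta$. Hence $\bar J\ge\lambda$
whenever $\liminf_T\EE|x_T|^2/T=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blind}]
If $\limsup_TD^i_T/T=\infty$ for some $i$, an adversary who never attacks
obtains $\bar J=\infty$.

Otherwise, construct $\Pi$, $\Gamma$, the blocks and $\hat v$ with $\nu_i$ in
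place of $\kappa_i$. Let the adversary take over at the start of every cycle and
apply $w=\hat v$. Then $\alpha^i\equiv1$, so
$\EE\ell^i_T=\frac12\EE\int_0^T|w^i|^2\dd t$ and
\[
 \EE[C^i_T+\nu_i\ell^i_T]=d_iD^i_T-a_i(D^i_T+1)=O(T).
\]
The first inequality in~\eqref{eq:blocks} uses only~\eqref{eq:square}, so it
holds here with $\nu_i$ in place of $\kappa_i$. Lemma~\ref{lem:ric} then gives
$J_{t_k}/t_k\to\infty$.
\end{proof}

\end{document}
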